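\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}

\begin{document}

\title[The optimal Gaussian lower bound for moments]{The optimal Gaussian lower bound for moments of sums of independent symmetric random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lata\l a and Lis showed that for $p\geq 2$ the $p$-th moment of a sum of independent symmetric random variables dominates that of the corresponding Gaussian sum, once the $\lceil p/2\rceil-1$ Gaussian terms of largest variance are removed. For every real $p\geq 2$ we find the least number of terms that have to be removed. It is $\lceil (p-2)/6\rceil$, except for $7.896\ldots<p\leq 8$, where it is $2$. We also prove that it suffices to reduce the Gaussian variance by $(p-2)/6$ times the largest variance of a summand when $p\geq14$, and that this is false for every $2<p<14$. For even $p$ the symmetry assumption can be dropped.
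\end{abstract}

\maketitle

\section{Introduction}

In \cite{latala} and \cite{lis}, Lata\l a and Lis compared moments of sums of independent random variables with Gaussian moments. Their lower estimates have the following form. If $X_1,\ldots,X_n$ are independent and symmetric, with variances $\sigma_1^2\geq\ldots\geq\sigma_n^2$, then
\begin{equation}\label{eq:removal}
\Big\|\sum_{k=1}^nX_k\Big\|_p\geq\gamma_p\Big(\sum_{k>m}\sigma_k^2\Big)^{1/2},
\end{equation}
where $\gamma_p$ is the $L_p$-norm of a standard Gaussian variable and $m=\lceil p/2\rceil-1$. For $p\geq3$ this follows from Theorem 1 and Proposition 1 of \cite{latala}. Lis covered the range $2\leq p\leq4$ and gave a combinatorial proof for even $p$. For variables that are only centered he obtained upper estimates alone.

Recent refinements of the Khintchine inequality go in other directions. Jakimiuk \cite{jak} and Gao and Qian \cite{gq} bound the moments of Rademacher sums from above by the Gaussian moment minus a deficit (see also \cite{cs}), and Yu \cite{yu} studies the first moment of sums with small coefficients. We know of no earlier improvement of the number $m$ in \eqref{eq:removal}.

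Here we determine how far \eqref{eq:removal} can be improved. Let $m(p)$ be the least integer $m\geq0$ for which it holds for all $n$ and all sequences as above. Proposition~\ref{prop:m} states that for every real $p\geq2$,
\begin{equation}\label{eq:m}
m(p)=\begin{cases}\big\lceil\frac{p-2}6\big\rceil&\text{if }p\notin(p_0,8],\\[2pt] 2&\text{if }p\in(p_0,8],\end{cases}
\end{equation}
where $p_0=7.896\ldots$ is the unique solution in $[6,8]$ of
\begin{equation}\label{eq:p0}
\tfrac18\,4^p+\tfrac12\,2^p=3^{p/2}\gamma_p^p .
\end{equation}
Thus for large $p$ a third of the terms removed in \cite{latala,lis} is enough. The exceptional interval is caused by the sum of four random signs.

For $p\geq14$ we also prove, in Proposition \ref{prop:14}, that
\begin{equation}\label{eq:14}
\Big\|\sum_{k=1}^nX_k\Big\|_p^2\geq\gamma_p^2\Big(\sum_{k=1}^n\sigma_k^2-\frac{p-2}6\max_k\sigma_k^2\Big).
\end{equation}
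The constant $(p-2)/6$ is optimal, and \eqref{eq:14} fails for every $2<p<14$. For symmetric variables with logarithmically concave tails and $p\geq14$, this leads to a two-sided approximation with both constants optimal. In the last section we show that for even $p$ the lower bounds do not require symmetry.

The examples are given in Section 2. In Section 3 we reduce the matching inequalities to the simple random walk. The main difficulty is that \eqref{eq:14} is asymptotically exact to second order at $p=14$, so very little may be lost in passing from even to real exponents. Lemma \ref{lem:interp} makes this passage with the required precision. A three-term inequality, Lemma \ref{lem:rec}, then carries the result to all larger $p$.

We write $\|X\|_p=(\E|X|^p)^{1/p}$ and $x_+=\max(x,0)$, and we always put $p=2r$. All summands have finite variances. Let $\varepsilon,\varepsilon_1,\varepsilon_2,\ldots$ be Rademacher variables, let $U,U'$ be uniform on $[-1,1]$, and let $B$ have density $\frac34(1-u^2)$ on $[-1,1]$. All these variables are independent. For an integer $n\geq0$ and $v\in[n,n+1)$ we set
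\[
S_v=\varepsilon_1+\ldots+\varepsilon_n+\sqrt{v-n}\,\varepsilon_{n+1},\qquad \mu_r(v)=\frac{\E|S_v|^{2r}}{\gamma_{2r}^{2r}}.
\]
Recall that $\gamma_{2r}^{2r}=2^r\Gamma(r+\frac12)/\sqrt\pi$ is a log-convex function of $r$.

\section{Examples with equal variances}

We start with a version of the classical formula expressing moments through the characteristic function (see \cite{bahr,haagerup}). For fixed $v$ consider the entire functions
\[
\psi(x)=\E\cos(\sqrt{2x}\,S_v)=\sum_{j\geq0}\mu_j(v)\frac{(-x)^j}{j!},\qquad \psi_k=(-1)^k\psi^{(k)}.
\]
Let $j_l$ be the spherical Bessel functions; the facts we use about them are in \cite[Section 10.1]{as}. Rayleigh's formula $(-\frac1t\frac d{dt})^k\cos t=t^{1-k}j_{k-1}(t)$ gives, for $k\geq1$,
\begin{equation}\label{eq:bessel}
\psi_k(x)=t^{1-k}\,\E|S_v|^{k+1}j_{k-1}(t|S_v|),\qquad t=\sqrt{2x}>0.
\end{equation}

\begin{lem}\label{lem:formula}
Let $r=k+\theta$, where $k\geq1$ is an integer and $0<\theta<1$. Let $T_kf$ denote the Taylor polynomial of $f$ of degree $k$ at zero. Then
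\[
\mu_r(v)=\frac1{\Gamma(-r)}\int_0^\infty\frac{\psi(x)-T_k\psi(x)}{x^{r+1}}\,dx
=\frac\theta{\Gamma(1-\theta)}\int_0^\infty\frac{\mu_k(v)-\psi_k(x)}{x^{1+\theta}}\,dx .
\]
\end{lem}
\begin{proof}
If $S_v$ is replaced by a constant $s$, both integrals converge absolutely and, by scaling, are constant multiples of $|s|^{2r}$. By Fubini's theorem they are therefore fixed multiples of $\E|S|^{2r}$ for any variable $S$ with all moments finite. The constants are found by taking $S$ standard Gaussian, for which $\psi(x)=e^{-x}$.
\end{proof}

Expansions of the next kind go back to von Bahr \cite{bahr}. We include a proof, since we need the third term for a lattice distribution.

\begin{lem}\label{lem:asym}
Let $p>3$. As the integer $n$ tends to infinity,
\[
\frac{\|S_n\|_p^2}{\gamma_p^2}=n-\frac{p-2}6+\frac{(p-2)(p-14)}{360\,n}+o\Big(\frac1n\Big).
\]
\end{lem}
\begin{proof}
Near zero we have
\[
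e^{nx}\psi(x)=(e^x\cos\sqrt{2x})^n=\exp\Big(-\frac n3x^2-\frac{8n}{45}x^3-\ldots\Big)=\sum_{j\geq0}P_jx^j .
\]
Here $P_j$ is a polynomial in $n$ of degree at most $j/2$, and $P_0=1$, $P_1=0$, $P_2=-n/3$, $P_3=-8n/45$, $P_4=n^2/18+O(n)$. Fix an integer $L>\max(r,5)$. We claim that
\begin{equation}\label{eq:exp}
\mu_r(n)=\sum_{j<L}(-1)^jr(r-1)\cdots(r-j+1)P_jn^{r-j}+o(n^{r-2}).
\end{equation}
For integer $r$ this holds without the error term, by comparing coefficients.

Otherwise let $k=\lfloor r\rfloor$ and $G(x)=e^{-nx}\sum_{j<L}P_jx^j$, so that $T_kG=T_k\psi$. For $f(x)=x^je^{-nx}$ we have $\int_0^\infty(f-T_kf)x^{-r-1}dx=\Gamma(j-r)n^{r-j}$. By Lemma \ref{lem:formula}, the error in \eqref{eq:exp} is thus a constant multiple of $\int_0^\infty(\psi-G)x^{-r-1}dx$.

The function $e^{nx}\psi(x)$ is bounded, uniformly in $n$, on the complex disc $|x|\leq2n^{-1/2}$. Cauchy's estimates give $|\psi-G|\leq Cn^{L/2}x^Le^{-nx}$ on $[0,n^{-1/2}]$, so this interval contributes $O(n^{r-L/2})=O(n^{r-3})$. The contribution of $G$ on $[n^{-1/2},\infty)$ decays faster than any power of $n$. So does that of $\psi$ on $[n^{-1/2},\pi^2/8]$, where $0\leq\psi(x)\leq e^{-nx}$. What is left is at most
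\[
C\int_{\pi/2}^\infty|\cos t|^nt^{-2r-1}dt=O(n^{-1/2})=o(n^{r-2}),
\]
because $r>3/2$. This proves \eqref{eq:exp}. Hence
\[
\frac{\mu_r(n)}{n^r}=1-\frac{r(r-1)}{3n}+\frac{r(r-1)(r-2)(5r+1)}{90n^2}+o(n^{-2}),
\]
and it remains to take the $r$-th root.
\end{proof}

\begin{prop}\label{prop:ex}
\textup{(i)} For $p\geq2$ we have $m(p)\geq\lceil(p-2)/6\rceil$.

\textup{(ii)} Equation \eqref{eq:p0} has a unique solution $p_0$ in $[6,8]$, and $p_0<7.9$. For $6\leq p\leq8$ we have $\mu_r(4)\geq3^r$ if and only if $p\leq p_0$. In particular, $m(p)\geq2$ for $p_0<p\leq8$.

\textup{(iii)} For every $2<p<14$, inequality \eqref{eq:14} fails for some $S_n$. For $p\geq14$ it fails for some $S_n$ if $(p-2)/6$ is replaced by a smaller number.
\end{prop}
\begin{proof}
For $p>3$, parts (i) and (iii) follow from Lemma \ref{lem:asym}. For $2<p\leq3$ take $n=1$. Then $\gamma_p>1$ gives (i). The convex function $\log\gamma_p^p$ vanishes at $p=2$, and its derivative there is $\frac12(\log2+\frac{\Gamma'}\Gamma(\frac32))=0.364\ldots>\frac13$. Therefore
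\[
\log\gamma_p^2\geq\frac29(p-2)>\frac{p-2}{8-p}\geq-\log\Big(1-\frac{p-2}6\Big),
\]
which gives (iii).

The left-hand side of \eqref{eq:p0} is $\E|S_4|^p$. On $[6,8]$ the logarithmic derivative of the ratio of the two sides is at most $\log4-\frac12\log6-\frac12\frac{\Gamma'}\Gamma(\frac72)<-0.06$. The ratio is $544/405$ at $p=6$ and less than $7252/7256$ at $p=7.9$. This proves (ii).
\end{proof}

\section{Reduction to the simple random walk}

We shall show that these examples are the only obstructions. We use two known facts, both valid for $p\geq3$.

\begin{itemize}
\item If $X_k$ are independent and symmetric with variances $\sigma_k^2$, then $\E|\sum X_k|^p\geq\E|\sum\sigma_k\varepsilon_k|^p$ (see \cite[Theorem 1.1]{fhjsz} and \cite[Proposition 1]{latala}).
\item The function $\Phi(b)=\E|\sum\sqrt{b_k}\,\varepsilon_k|^p$ is Schur-concave on $[0,\infty)^n$ (see \cite{eaton,kom}).
\end{itemize}

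\begin{lem}\label{lem:red}
Let $p\geq3$ and $\tau\geq0$. Suppose that
\begin{equation}\label{eq:goal}
\mu_r(v)\geq(v-\tau)_+^r
\end{equation}
for all $v\geq0$. Then $m(p)\leq\lceil\tau\rceil$, and \eqref{eq:14} holds for independent symmetric variables with $\tau$ in place of $(p-2)/6$.
\end{lem}
\begin{proof}
Put $b_k=\min(\sigma_k^2,1)$ and $v=\sum b_k$. The function $\Phi$ is nondecreasing in each variable, and $(1,\ldots,1,v-\lfloor v\rfloor,0,\ldots,0)$ majorizes $b$. Hence
\[
\Big\|\sum X_k\Big\|_p^2\geq\Phi(b)^{2/p}\geq\|S_v\|_p^2\geq\gamma_p^2(v-\tau).
\]
For the second assertion normalize so that $\max\sigma_k=1$. For the first let $m=\lceil\tau\rceil$. Unless \eqref{eq:removal} is trivial, we may normalize so that $\sigma_{m+1}=1$, and then $v=m+\sum_{k>m}\sigma_k^2$.
\end{proof}

Short sums can be handled directly.

\begin{lem}\label{lem:short}
Inequality \eqref{eq:goal} holds in each of the following cases:
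\begin{itemize}
\item[(a)] $r\geq7$, $\tau=(r-1)/3$ and $v\leq r-1$;
\item[(b)] $3\leq r\leq7$, $\tau=2$ and $v\leq6$;
\item[(c)] $2\leq r\leq4$, $\tau=1$ and $v\leq2$.
\end{itemize}
\end{lem}
\begin{proof}
We may assume $v>\tau$. We first show that
\begin{equation}\label{eq:atom}
\E|S_v|^p\geq2^{1-v}v^p\quad\text{for }p\geq6 .
\end{equation}
Let $\delta=1/(p-1)\leq1/5$ and $q=1+\delta$. The series $\E(1+\sqrt s\,\varepsilon)^q=\sum_j\binom q{2j}s^j$ has nonnegative coefficients with sum $2^\delta$. For $0\leq s\leq1$ it is therefore at most $1+bs+cs^2$, where $b=q\delta/2$ and $c=2^\delta-1-b\geq0.09\,\delta$. The function $2^{\delta s}-1-bs-cs^2$ vanishes at $0$ and $1$. It is concave on $[0,1]$, since $2^\delta(\delta\log2)^2\leq0.12\,\delta$. Thus $\E(1+\sqrt s\,\varepsilon)^q\leq2^{\delta s}$.

Write $S_v=\sum a_k\varepsilon_k$ and let $Q=\prod(1+a_k\varepsilon_k)\geq0$. By the above, $\|Q\|_q^p\leq2^v$. Now \eqref{eq:atom} follows from $v=\E QS_v\leq\|Q\|_q\|(S_v)_+\|_p$.

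(a) Write $v=\alpha(r-1)$ with $\frac13<\alpha\leq1$. By \eqref{eq:atom} and the Stirling bound $\Gamma(r+\frac12)\leq\sqrt{2\pi}(r/e)^r$,
\[
\frac{\mu_r(v)}{(v-\tau)^r}\geq\frac{2^{1-v}v^{2r}}{\gamma_{2r}^{2r}(v-\tau)^r}\geq\sqrt2\,2^{-\alpha(r-1)}\Big(\frac{e(r-1)}{2r}\cdot\frac{\alpha^2}{\alpha-1/3}\Big)^r .
\]
The last expression decreases in $\alpha$, because $\frac2\alpha-\frac1{\alpha-1/3}\leq3(\sqrt2-1)^2<\frac67\log2$. At $\alpha=1$ it equals $2\sqrt2(1-1/r)^r(3e/8)^r\geq2\sqrt2(9e/28)^7>1$.

(b) By \eqref{eq:atom} it suffices to prove $2^{1-v}v^{2r}\geq\gamma_{2r}^{2r}(v-2)^r$, and by log-convexity only for $r=3$ and $r=7$. The case $r=7$ was done in (a). For $r=3$ use $v^2\geq8(v-2)$ and $8^3\geq2^5\cdot15$.

(c) With $a=\sqrt{v-1}$ we have $\E|S_v|^p\geq\frac12(1+a)^p\geq2^{p-1}a^p$. The inequality $2^{p-1}\geq\gamma_p^p$ holds for $p=4$ and $p=8$, hence also in between.
\end{proof}

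The next lemma allows us to consider only integer $v$ for longer sums. We use the identities
\begin{equation}\label{eq:zb}
\E\,\varepsilon f(\varepsilon)=\E f'(U),\qquad\E\,Uf(U)=\tfrac13\E f'(B).
\end{equation}
They are instances of the zero bias transformation of Goldstein and Reinert \cite{gr}. For a recent use of the first one for Rademacher sums see \cite[Section 2]{gq}.

\begin{lem}\label{lem:conc}
Let $n\geq2$ be an integer and $5\leq p\leq2n+4$. Then $v\mapsto\|S_v\|_p^2$ is concave on $[n,n+1]$. Consequently, if \eqref{eq:goal} holds at both ends of this interval, it holds on the whole interval.
\end{lem}
\begin{proof}
Let $a=\sqrt{v-n}\in(0,1)$ and $s=p-4\in[1,2n]$. Put
\[
F=\E|S_n+a\varepsilon|^p,\qquad F_1=\E|S_n+aU|^{p-2},\qquad F_2=\E|S_n+aB|^s .
\]
By \eqref{eq:zb}, the derivatives of $F$ with respect to $v$ are
\[
F'=\tfrac12p(p-1)F_1,\qquad F''=\tfrac1{12}p(p-1)(p-2)(p-3)F_2 .
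\]
Concavity of $F^{2/p}$ thus amounts to $(p-3)FF_2\leq3(p-1)F_1^2$. This is a consequence of the two inequalities
\begin{equation}\label{eq:two}
F\leq(p-1)vF_1,\qquad(p-3)vF_2\leq3F_1 .
\end{equation}

By Schur-concavity, $\partial_k\Phi\leq\partial_{n+1}\Phi=F'$ at the point $(1,\ldots,1,a^2)$. Since $\Phi$ is homogeneous of degree $r$, Euler's identity gives $rF\leq vF'$. This is the first inequality in \eqref{eq:two}.

For the second, write $|z|^{p-2}=z\cdot z|z|^s$ and apply \eqref{eq:zb} to each summand of $S_n+aU$. We get
\[
F_1=(p-3)\Big(n\,\E|S_{n-1}+U'+aU|^s+\frac{a^2}3F_2\Big).
\]
Let $0\leq x\leq1$ and $\lambda=1-(1-x)/n$. Then
\[
\|S_{n-1}+x\varepsilon_n+aU\|_s\geq\|\lambda S_n+aU\|_s\geq\lambda\|S_n+aB\|_s .
\]
The first step follows by averaging over the $n$ possible positions of the coefficient $x$. The second holds because $\E|\lambda S_n+u|^s$ is a nondecreasing function of $|u|$, and $\lambda|B|$ is stochastically smaller than $|U|$. Finally,
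\[
\int_0^1\lambda^s\,dx\geq\int_0^1\lambda^{2n}\,dx\geq\frac n{2n+1}(1-e^{-2})>\frac13 .
\]
So $\E|S_{n-1}+U'+aU|^s\geq F_2/3$, which completes the proof of \eqref{eq:two}.
\end{proof}

\section{Interpolation between even moments}

H\"older's inequality bounds a moment from above by the neighbouring even moments. We need a bound from below. Put $x_0=\pi^2/8$ and $\kappa_k=\sqrt k\,(2\gamma_k/\pi)^k$. We have
\begin{equation}\label{eq:kappa}
\kappa_2<0.6,\quad\kappa_3<0.72,\quad\kappa_4<1,\quad\kappa_5<1.5,\quad\kappa_6<2.5,\quad\kappa_7<4.3 .
\end{equation}

\begin{lem}\label{lem:tail}
If $k\geq2$ and $x\geq x_0$, then $|\psi_k(x)|\leq\kappa_kv^{k/2}$.
\end{lem}
\begin{proof}
Let $l=k-1$. The function $u(z)=zj_l(z)$ solves $u''+(1-l(l+1)z^{-2})u=0$. Hence $u'^2+(1-l(l+1)z^{-2})u^2$ is nondecreasing on $(0,\infty)$, and its limit at infinity is $1$. Since $\sum_i(2i+1)j_i^2=1$, it follows that
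\[
u^2\leq1+l(l+1)j_l^2\leq1+\frac{l(l+1)}{2l+1}\leq k .
\]
Now \eqref{eq:bessel} with $t\geq\pi/2$ gives $|\psi_k(x)|\leq\sqrt k\,(2/\pi)^k\E|S_v|^k$. It remains to use the Khintchine inequality $\|S_v\|_k\leq\gamma_k\sqrt v$ (see \cite{haagerup}).
\end{proof}

The following lemma is our main tool. It relies on the reality of the zeros of $\psi$, a property which Newman \cite{newman} and Havrilla, Nayar and Tkocz \cite{hnt} used to compare even moments. We also take the multiplicities of the zeros into account.

\begin{lem}\label{lem:interp}
Let $k\geq2$ be an integer and $v\geq1$. Suppose that $A,\rho>0$ and $N\geq0$ satisfy
\[
A\leq\mu_k(v)-\kappa_kv^{k/2},\qquad A\rho\leq\mu_{k+1}(v),\qquad N\leq\min\{\rho,(\lfloor v\rfloor-k)_+\}.
\]
Then for $0\leq\theta\leq1$,
\[
\mu_{k+\theta}(v)\geq A\,\rho^{\theta^2}\Big(\rho^2+\frac23N\Big)^{\theta(1-\theta)/2}\geq A\rho^\theta .
\]
\end{lem}
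\begin{proof}
We may assume $0<\theta<1$, and we omit $v$ from the notation. By the product formula for the cosine, $\psi$ is a locally uniform limit of polynomials whose zeros all lie in $[x_0,\infty)$. By the theorems of Rolle and Hurwitz, the zeros $z_i$ of $\psi_k$ lie there too. As $\psi_k$ has order $1/2$, Hadamard's theorem gives
\[
\chi(x):=\frac{\psi_k(x)}{\mu_k}=\prod_i\Big(1-\frac x{z_i}\Big),\qquad\sum_i\frac1{z_i}=\frac{\mu_{k+1}}{\mu_k}.
\]
Each zero of $\cos\sqrt{2x}$ occurs among the $z_i$ at least $N$ times. So each Taylor coefficient of $-\log\chi$ is at least $N$ times that of $-\log\cos\sqrt{2x}$. In the latter function the coefficient of $x^2$ is $1/3$, and for $j\geq3$ the coefficient of $x^j$ is at least $x_0^{-j}/j\geq3^{1-j}$.

Put $\lambda=\mu_k/A\geq1$ and $b=N/(3\rho)\leq1/3$. Let $H(x)=\rho x/(1-bx)$ if $bx<1$, and $H(x)=\infty$ otherwise. For $0\leq x<x_0$ we obtain
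\[
-\lambda\log\chi(x)\geq\rho x+N\sum_{j\geq2}3^{1-j}x^j\geq H(x).
\]
By Bernoulli's inequality,
\[
\mu_k-\psi_k(x)=A\lambda(1-\chi(x))\geq A(1-\chi(x)^\lambda)\geq A(1-e^{-H(x)}).
\]
For $x\geq x_0$, Lemma \ref{lem:tail} gives the stronger bound $\mu_k-\psi_k(x)\geq A$.

The inverse of $H$ is $w\mapsto w/(\rho+bw)$. Writing $1-e^{-H(x)}=\int_0^{H(x)}e^{-w}dw$, we get from Lemma \ref{lem:formula} and Fubini's theorem
\[
\mu_{k+\theta}\geq\frac A{\Gamma(1-\theta)}\int_0^\infty\Big(\frac{\rho+bw}w\Big)^\theta e^{-w}dw=A\rho^\theta\,\E\Big(1+\frac{bW}\rho\Big)^\theta,
\]
where $W$ has the gamma distribution with shape $1-\theta$. The function $h(w)=w^{-1}\log(1+bw/\rho)$ is convex and nonincreasing. Since $\E W=1-\theta$ and $\E W^2/\E W\leq2$, Jensen's inequality gives $\E Wh(W)\geq(1-\theta)h(2)$. Applying it once more,
\[
\E\Big(1+\frac{bW}\rho\Big)^\theta\geq e^{\theta\E Wh(W)}\geq\Big(1+\frac{2N}{3\rho^2}\Big)^{\theta(1-\theta)/2}.\qedhere
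\]
\end{proof}

To apply the lemma we need a few even moments. Differentiating $\cosh^nt$ twice shows that for even $p$ and $n\geq2$,
\[
\E S_n^{p+2}=n^2\,\E S_n^p-n(n-1)\,\E S_{n-2}^p .
\]
In terms of $y=n-2$ this yields
\begin{align*}
\E S_n^6&=15y^3+60y^2+76y+32,\\
\E S_n^8&=105y^4+420y^3+588y^2+400y+128,\\
\E S_n^{10}&=945y^5+3150y^4+3780y^3+3720y^2+2656y+512,\\
\E S_n^{12}&=10395y^6+20790y^5+13860y^4+48840y^3+40128y^2\\*&\quad-3200y+2048,\\
\E S_n^{14}&=135135y^7+1201200y^4-240240y^3-611520y^2\\*&\quad+702976y+8192,\\
\E S_n^{16}&=2027025y^8-5405400y^7+7567560y^6+25945920y^5\\*&\quad-59819760y^4+26732160y^3+55573248y^2\\*&\quad-41891840y+32768 .
\end{align*}

\begin{lem}\label{lem:base}
Let $n$ be an integer.
\begin{itemize}
\item[(a)] If $n\geq7$ and $3\leq r\leq7$, then $\mu_r(n)\geq(n-2)^r$.
\item[(b)] If $n\geq7$ and $7\leq r\leq8$, then $\mu_r(n)\geq(n-\frac{r-1}3)^r$.
\item[(c)] If $n\geq8$ and $6\leq r\leq7$, then $\mu_r(n)\geq n(n-\frac r3)^{r-1}$.
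\end{itemize}
\end{lem}
\begin{proof}
For $y=n-2\geq5$ the formulas above give
\begin{gather*}
\mu_3\geq y^3+4y^2,\qquad\mu_4\geq y^4+4y^3,\qquad\mu_5\geq y^5+3y^4,\\
\mu_6\geq ny^5+\tfrac43y^4+4y^3,\qquad\mu_7\geq y^7+8y^4,\\
\mu_8\geq y^8-\tfrac83y^7+\tfrac{56}{15}y^6+6y^5 .
\end{gather*}
By \eqref{eq:kappa} and $n\leq1.4y$, the numbers $\kappa_kn^{k/2}$ for $k=3,\ldots,7$ are at most $2y^{3/2}$, $2y^2$, $4y^{5/2}$, $7y^3$ and $14y^{7/2}$, respectively. So in Lemma \ref{lem:interp} we may take $A=y^k$ for $3\leq k\leq7$, and also $A=ny^5$ for $k=6$.

(a) Use Lemma \ref{lem:interp} with $k=3,4,5,6$, $A=y^k$, $\rho=y$ and $N=0$.

(b) Take $k=7$, $A=y^7$, $N=y-5$ and $\rho=y-\frac83+\frac{56}{15y}+\frac6{y^2}$. From $e^{-z}\leq1-z+z^2/2$ we get $\rho\geq ye^{-8/(3y)}$. Moreover,
\begin{align*}
\rho^2+\frac23N&\geq y^2-\frac{14}3y+\frac{506}{45}-\frac{356}{45y}-\frac{32}{y^2},\\
y^2e^{-14/(3y)}&\leq y^2-\frac{14}3y+\frac{98}9-\frac{1372}{81y}+\frac{4802}{243y^2}.
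\end{align*}
The difference of the right-hand sides is at least $\frac{16}{45}+\frac9y-\frac{52}{y^2}$, which is positive for $y\geq5$. Since $8\theta^2+7\theta(1-\theta)=\theta(7+\theta)$, Lemma \ref{lem:interp} gives
\[
\mu_{7+\theta}\geq\big(ye^{-\theta/(3y)}\big)^{7+\theta}\geq(y-\theta/3)^{7+\theta}.
\]

(c) Take $k=6$, $A=ny^5$, $N=y-4$ and $\rho=y^2/n=y-2+4/n$. Then $\rho\geq ye^{-2/y}$, and for $n\geq8$,
\[
\rho^2+\frac23N=y^2-\frac{10}3y+\frac{28}3-\frac{32}n+\frac{16}{n^2}\geq y^2-\frac{10}3y+\frac{50}9\geq y^2e^{-10/(3y)}.
\]
As in (b), we obtain $\mu_{6+\theta}\geq n(ye^{-\theta/(3y)})^{5+\theta}\geq n(y-\theta/3)^{5+\theta}$.
\end{proof}

\section{Moments of order $2\leq p\leq14$}

\begin{prop}\label{prop:small}
We have $m(p)\leq1$ for $2\leq p\leq p_0$, and $m(p)\leq2$ for $6\leq p\leq14$.
\end{prop}
\begin{proof}
Let $6\leq p\leq14$ and $\tau=2$. Inequality \eqref{eq:goal} holds for $v\leq6$ by Lemma \ref{lem:short}(b) and for integers $v\geq7$ by Lemma \ref{lem:base}(a). By Lemma \ref{lem:conc} it holds for all $v$, and Lemma \ref{lem:red} gives $m(p)\leq2$.

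For $2\leq p\leq4$, the bound $m(p)\leq1$ is Lemma 3 of \cite{lis} with $m=1$ and Gaussian $Y_k$ (see also Proposition 1 there). It remains to prove \eqref{eq:goal} with $\tau=1$ for $4\leq p\leq p_0$. By Lemma \ref{lem:short}(c) we may assume $v>2$.

First let $6\leq p\leq p_0$. By Lemma \ref{lem:conc} it is enough to consider integers $v=n\geq3$. The case $n=4$ is Proposition \ref{prop:ex}(ii). For the other $n$ we prove the inequality in the larger range $6\leq p\leq7.9$. Put $z=n-1$, so that
\[
\mu_3(n)=z^3+z^2+\frac n{15},\qquad\mu_4(n)=z^4-\frac{42z^2-64z-1}{105}.
\]

If $n\geq11$, then $\mu_3-\kappa_3n^{3/2}\geq z^3(1+0.73/z)$ and $\mu_4\geq z^4(1-0.034/z)$. Lemma \ref{lem:interp} with $N=0$ gives
\[
\mu_{3+\theta}(n)\geq z^{3+\theta}\Big(1+\frac{0.73}z\Big)^{1-\theta}\Big(1-\frac{0.034}z\Big)^\theta .
\]
For $\theta\leq19/20$ this is at least $z^{3+\theta}$, because $z\geq10$ and so
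\[
\Big(1+\frac{0.73}z\Big)\Big(1-\frac{0.034}z\Big)^{19}\geq\Big(1+\frac{0.73}z\Big)\Big(1-\frac{0.65}z\Big)\geq1 .
\]

For $n\leq10$ we bound the convex function $p\mapsto\log\E|S_n|^p$ from below by its tangent at $p=8$. This gives
\begin{equation}\label{eq:tangent}
\log\frac{\mu_r(n)}{z^r}\geq\log\frac{105}{\gamma_p^p}-\ell_n-(8-p)d_n,
\end{equation}
where
\[
\ell_n=\log\frac{105z^4}{\E S_n^8},\qquad d_n=\frac{\E S_n^8\log|S_n|}{\E S_n^8}-\frac12\log z .
\]
Evaluating these finite sums, we find the following upper bounds.
\[
\begin{array}{c|ccccccc}
n&3&5&6&7&8&9&10\\\hline
\ell_n&0.0235&0.0156&0.0112&0.0084&0.0065&0.0051&0.0042\\
d_n&0.752&0.877&0.909&0.931&0.946&0.958&0.967
\end{array}
\]
The number $\log(105/\gamma_p^p)$ exceeds $1.945$ at $p=6$ and $0.1037$ at $p=7.9$. So the right-hand side of \eqref{eq:tangent} is positive at both points, and by concavity also between them.

Finally let $4\leq p\leq6$ and $v>2$. We have just shown that $\mu_3(v)\geq(v-1)^3$. Also $\E S_v^4\geq3v^2-2v$, whence $\mu_2(v)-\kappa_2v\geq(v-1)^2$. Lemma \ref{lem:interp} with $k=2$, $A=(v-1)^2$, $\rho=v-1$ and $N=0$ completes the proof.
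\end{proof}

\section{Moments of arbitrary order $p\geq14$}

The induction on the exponent is based on the following inequality.

\begin{lem}\label{lem:rec}
For real $r\geq5$ and every integer $n\geq1$,
\[
\mu_{r+1}(n)\geq\Big(n-\frac{6r}7\Big)\mu_r(n)+\frac{4r(5n-r+1)}{105}\,\mu_{r-1}(n).
\]
\end{lem}
\begin{proof}
For $g\in C^8[-1,1]$, repeated integration by parts gives
\begin{multline*}
\E(105g+45g''+g^{(4)})(U)-\E(105g+10g'')(\varepsilon)\\=\frac1{768}\int_{-1}^1(1-u^2)^4g^{(8)}(u)\,du .
\end{multline*}
(For $g(u)=e^{itu}$ this is Poisson's classical integral for $j_4$.) Take $g(u)=\E|S_{n-1}+u|^{2r}$, so that the right-hand side is nonnegative. By \eqref{eq:zb}, $\E|S_{n-1}+U|^{2s}=\gamma_{2s}^{2s}\,\mu_{s+1}(n)/n$ for $s>0$. After multiplying by $n/\gamma_{2r}^{2r}$ we obtain
\[
105\mu_{r+1}+90r\mu_r+4r(r-1)\mu_{r-1}\geq105n\mu_r+20rn\mu_{r-1}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:large}
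If $r\geq7$ and $\tau=(r-1)/3$, then \eqref{eq:goal} holds for all $v\geq0$.
\end{lem}
\begin{proof}
Lemma \ref{lem:short}(a) covers $v\leq r-1$. If $v>r-1$, then $p<2\lfloor v\rfloor+4$ and Lemma \ref{lem:conc} applies. So it suffices to consider integers $v=n>r-1$. For $7\leq r\leq8$ the assertion is then Lemma \ref{lem:base}(b).

We proceed by induction on $\lceil r\rceil$. Let $r>7$, assume the assertion for all exponents in $[7,r]$, and consider the exponent $r+1$. We may take $n>r$, so $n\geq8$. With $z=n-(r-1)/3$ we have
\[
\mu_r(n)\geq z^r,\qquad\mu_{r-1}(n)\geq nz^{r-2}.
\]
For $r\leq8$ the second bound is Lemma \ref{lem:base}(c). For $r>8$ it follows from the induction hypothesis and Bernoulli's inequality $(z+\frac13)^{r-1}\geq nz^{r-2}$.

Both coefficients in Lemma \ref{lem:rec} are positive, and therefore
\begin{align*}
\frac{\mu_{r+1}(n)}{z^r}&\geq n-\frac{6r}7+\frac{4r}{105}\Big(5+\frac{2(r-1)}{3z}\Big)\Big(1+\frac{r-1}{3z}\Big)\\
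&\geq n-\frac{2r}3+\frac{4r(r-1)}{45z}.
\end{align*}
On the other hand, Taylor's formula gives
\[
\frac{(z-\frac13)^{r+1}}{z^r}\leq z-\frac{r+1}3+\frac{r(r+1)}{18z}=n-\frac{2r}3+\frac{r(r+1)}{18z}.
\]
Since $8(r-1)\geq5(r+1)$, we conclude that $\mu_{r+1}(n)\geq(n-r/3)^{r+1}$.
\end{proof}

We now have both of the main results.

\begin{prop}\label{prop:14}
Let $p\geq14$ and let $X_1,\ldots,X_n$ be independent symmetric random variables with variances $\sigma_k^2$. Then
\[
\Big\|\sum_{k=1}^nX_k\Big\|_p^2\geq\gamma_p^2\Big(\sum_{k=1}^n\sigma_k^2-\frac{p-2}6\max_k\sigma_k^2\Big).
\]
The constant $(p-2)/6$ cannot be decreased, and the statement is false for every $2<p<14$.
\end{prop}
\begin{proof}
Combine Lemmas \ref{lem:large} and \ref{lem:red} with Proposition \ref{prop:ex}(iii).
\end{proof}

\begin{prop}\label{prop:m}
For every real $p\geq2$, the least integer $m\geq0$ such that \eqref{eq:removal} holds for all finite sequences of independent symmetric variables with nonincreasing variances is given by \eqref{eq:m}.
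\end{prop}
\begin{proof}
Clearly $m(2)=0$. The lower bounds are Proposition \ref{prop:ex}(i) and (ii). The upper bounds follow from Proposition \ref{prop:small} for $p\leq14$, and from Lemmas \ref{lem:large} and \ref{lem:red} for $p\geq14$.
\end{proof}

In the setting of \cite{latala} there is a companion upper bound, which is much easier.

\begin{cor}\label{cor:lc}
Let $p\geq14$ and let $X_1,\ldots,X_n$ be independent symmetric random variables with logarithmically concave tails and variances $\sigma_k^2$. Then
\[
-\frac{p-2}6\max_k\sigma_k^2\leq\frac1{\gamma_p^2}\Big\|\sum_{k=1}^nX_k\Big\|_p^2-\sum_{k=1}^n\sigma_k^2\leq\frac{p-2}4\max_k\sigma_k^2,
\]
and both constants are optimal.
\end{cor}
\begin{proof}
The lower bound and its optimality have been proved. Let $\max\sigma_k=1$ and $v=\sum\sigma_k^2$. By Proposition 1 of \cite{latala}, the $p$-th moment does not decrease when each $X_k$ is replaced by $\sigma_k\mathcal E_k$, where the $\mathcal E_k$ are independent symmetric exponential variables with variance $1$. Each $\mathcal E_k$ is a Gaussian mixture whose conditional variance $W_k$ is standard exponential, so
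\[
\E\Big|\sum\sigma_k\mathcal E_k\Big|^p=\gamma_p^p\,\E\Big(\sum\sigma_k^2W_k\Big)^r .
\]
Write $W_k$ as a sum of independent gamma variables with shapes $\sigma_k^2$ and $1-\sigma_k^2$. The first of them has conditional mean $\sigma_k^2W_k$ given $W_k$. By Jensen's inequality, the last expectation is at most $\Gamma(v+r)/\Gamma(v)$.

The mean of the concave function $\Gamma'/\Gamma$ over $[v,v+r]$ is at most its mean over the concentric interval of length one, which is $\log(v+\frac{r-1}2)$. This gives the upper bound. It is optimal because
\[
\gamma_p^{-2}\|\mathcal E_1+\ldots+\mathcal E_n\|_p^2=\Big(\frac{\Gamma(n+r)}{\Gamma(n)}\Big)^{1/r}=n+\frac{p-2}4+O\Big(\frac1n\Big).\qedhere
\]
\end{proof}

\begin{rem}
In \cite{latala}, inequality \eqref{eq:removal} is deduced from $\|\sum_k\sigma_k\varepsilon_k\|_p\geq\|\sum_{k>m}\sigma_k\mathcal E_k\|_p$. By the last display and Lemma \ref{lem:asym}, for $p>3$ this requires $m\geq5(p-2)/12$. So \eqref{eq:m} cannot be reached by a comparison with exponential variables.
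\end{rem}

\section{Even moments without symmetry}

For $p\geq3$, symmetry was used only to pass from the $X_k$ to Rademacher variables in Lemma \ref{lem:red}. For even $p$ this step can be made with the zero bias transformation instead.

\begin{lem}\label{lem:nonsym}
Let $p\geq2$ be an even integer and let $X_1,\ldots,X_n$ be independent centered random variables with variances $\sigma_k^2$. Then for every $y\in\mathbb R$,
\[
\E\Big(y+\sum_{k=1}^nX_k\Big)^p\geq\E\Big(\sum_{k=1}^n\sigma_k\varepsilon_k\Big)^p .
\]
\end{lem}
\begin{proof}
The case $p=2$ is clear. Suppose that the lemma holds for $p-2$ and all $n$. Every centered law is a mixture of centered laws supported on at most two points. The right-hand side is a polynomial in the $\sigma_k^2$ with nonnegative coefficients, hence convex in each of them. By conditioning and Jensen's inequality, we may therefore assume that $X_k$ takes two values $a_k>0>-b_k$.

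Then $\sigma_k^2=a_kb_k$ and $\E X_kf(X_k)=\sigma_k^2\,\E f'(V_k)$, where $V_k$ is uniform on $[-b_k,a_k]$ and independent of the other variables. Put $S=\sum X_k$. We may assume that $y$ minimizes $\E(y+S)^p$, so that $\E(y+S)^{p-1}=0$. Hence
\[
\E(y+S)^p=\E S(y+S)^{p-1}=(p-1)\sum_k\sigma_k^2\,\E(y+S-X_k+V_k)^{p-2}.
\]
Up to a shift, $V_k$ has the law of $h_kU$, where $h_k=(a_k+b_k)/2\geq\sigma_k$. In turn, $U$ has the law of $\sum_{j\geq1}2^{-j}\varepsilon_j$. Apply the induction hypothesis with this series truncated, pass to the limit, and decrease $h_k$ to $\sigma_k$. We obtain
\[
\E(y+S)^p\geq(p-1)\sum_k\sigma_k^2\,\E\Big(\sum_{j\neq k}\sigma_j\varepsilon_j+\sigma_kU\Big)^{p-2}.
\]
By \eqref{eq:zb}, the right-hand side equals $\E(\sum\sigma_k\varepsilon_k)^p$.
\end{proof}

This supplies the lower counterpart of the upper estimate for centered variables in Section 4 of \cite{lis}, with no growth condition on the moments.

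\begin{cor}
Let $p\geq2$ be an even integer and let $X_1,\ldots,X_n$ be independent centered random variables with variances $\sigma_1^2\geq\ldots\geq\sigma_n^2$. Then \eqref{eq:removal} holds with $m=\lceil(p-2)/6\rceil$ if $p\neq8$, and with $m=2$ if $p=8$. If $p\geq14$, then \eqref{eq:14} holds as well. None of these constants can be improved.
\end{cor}
\begin{proof}
Use Lemma \ref{lem:nonsym}, and apply Propositions \ref{prop:14} and \ref{prop:m} to the variables $\sigma_k\varepsilon_k$.
\end{proof}

\end{document}
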